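# A SHORT PROOF OF ONIKI'S REGULARITY THEOREM FOR CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a maximum problem whose objective and finitely many constraint functions are finite and concave on $R^n$, with no differentiability assumed. Oniki proved that Lagrangian multipliers exist at a feasible point exactly when a recursive condition on iterated directional derivatives holds there. We give a short proof based on one identity for linear majorants. The proof also determines which constraints can carry a positive multiplier. A brief supplement proves Oniki's second result, that his constraint qualification guarantees multipliers at an optimum.

## I. Introduction

A solution of a concave maximum problem need not be part of a saddle-point of the Lagrangian form. Kuhn and Tucker [5], and then Arrow, Hurwicz, and Uzawa [2], gave conditions on differentiable constraints under which multipliers exist. Uzawa [12] treated concave constraints without differentiability. Oniki [7, Theorem 2] allowed the objective to enter the condition and obtained a criterion that is both necessary and sufficient. He differentiates repeatedly along cones of critical directions, and requires that no admissible direction increase the derivative of the objective at any stage.

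The hard half of his theorem is sufficiency. The original proof finds multipliers for the last stage by a compactness argument in two cases, a separation of two auxiliary convex sets, and a check that the weight on the objective is not zero [7, Lemma 6]. It then transfers them to the first stage by decomposing each direction along a chain of orthogonal subspaces and comparing derivatives of successive orders [7, Lemmas 1, 8, 9]. We know of no other proof.

Related constructions have since become familiar. Recursive reduction of a degenerate convex program appears in Abrams and Kerzner [1] and in the facial reduction of Borwein and Wolkowicz [3]; Pataki [8] gives a simple account of the latter. Iterated directional derivatives are the subject of Nesterov's lexicographic differentiation [6]. Roshchina and Tunçel [11] study their geometric counterpart by an induction resembling Oniki's. Pouchol, Trélat, and Zhang [9] give a different, quantitative test for membership in a cone that need not be closed.

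The purpose of this paper is to prove Oniki's theorem, in full and under his hypotheses, by following the linear majorants of the derivatives. Under his condition, each stage simply intersects the set of majorants with a subspace (Lemma 1). The majorants found at the last stage are therefore already majorants at the first, and nothing needs to be transferred. His stopping rule says that they positively span the last subspace. Some strictly positive combination of them then vanishes, and its coefficients give the multipliers. The compactness argument, the decomposition of directions, and the check for a zero weight all drop out.

The theorem and its recursion are Oniki's, and the proof of necessity below is his argument, shortened. Lemma 1 is a form of the classical description of the subgradients of a support function [10, Corollary 23.5.3], and its repeated use is in the spirit of [3] and [6]. Our contribution is the resulting proof of sufficiency. Sections II to IV contain the whole proof of the main theorem (Theorem 1). Section V, which is not needed for it, treats Oniki's constraint qualification (Theorem 2). No result of [7] is assumed.

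## II. Preliminaries: Directional Derivatives and Linear Majorants

**1.** All functions are real-valued and defined on the whole of $R^n$. A function is *superlinear* if it is concave and positively homogeneous. For concave $\varphi$ and superlinear $p$, write

$$d\varphi(x;\xi)=\lim_{\mu\downarrow0}\frac{\varphi(x+\mu\xi)-\varphi(x)}{\mu},\qquad M(p)=\{c\in R^n\mid p(\xi)\le c\cdot\xi\ \text{ for all }\xi\}.$$

The convex set $M(p)$ is the set of *linear majorants* of $p$. We use four textbook facts.

**(A)** A concave $\varphi$ is continuous, $d\varphi(x;\cdot)$ is finite and superlinear, and $\varphi(x+\xi)\le\varphi(x)+d\varphi(x;\xi)$ [10, Corollary 10.1.1, Theorems 23.1 and 23.4].

**(B)** If $p$ is superlinear, then $M(p)\ne\emptyset$ and $p(\xi)=\inf\{c\cdot\xi\mid c\in M(p)\}$ [10, Corollaries 13.2.1 and 13.2.2].

**(C)** If $P$ is a convex cone in a subspace $X$ and $\emptyset\neq P\ne X$, then some nonzero $\xi\in X$ satisfies $c\cdot\xi\ge0$ for all $c\in P$ [10, Corollary 11.7.3].

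**(D)** A nonempty convex set has a relative interior point. A concave function which is nonnegative on the set and zero at such a point is zero on the whole set [10, Theorems 6.2 and 32.1].

By (A) and the definition of the derivative,

$$x\text{ maximizes }\varphi\quad\text{if and only if}\quad d\varphi(x;\cdot)\le0.\tag{1}$$

**2.** The following identity is the only lemma we need.

**LEMMA 1:** Let $p$ be superlinear and zero on a convex cone $N$, and let $\bar\xi$ be a relative interior point of $N$. Then

$$M\big(dp(\bar\xi;\cdot)\big)=M(p)\cap N^\perp .$$

*Proof:* By (1), $c$ belongs to the left side if and only if $\bar\xi$ maximizes $\xi\mapsto p(\xi)-c\cdot\xi$. The maximum of a positively homogeneous function can only be zero, so this means that $c\in M(p)$ and $c\cdot\bar\xi=p(\bar\xi)=0$. Any $c\in M(p)$ is nonnegative on $N$. For such $c$, by (D), $c\cdot\bar\xi=0$ is equivalent to $c\in N^\perp$. (QED)

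## III. The Maximum Problem and Its Multipliers

Let $f$ and $g_1,\dots,g_m$ be concave, and put $g=(g_1,\dots,g_m)$ and $g_0=f$. The problem is to maximize $f(x)$ subject to $g(x)\ge0$. Throughout, $\bar x$ is a fixed point with $g(\bar x)\ge0$, and

$$E=\{j\ge1\mid g_j(\bar x)=0\}.$$

Put $\Phi(x,y)=f(x)+y\cdot g(x)$. A vector $y\ge0$ is a *multiplier* if $(\bar x,y)$ is a saddle-point, that is,

$$\Phi(x,y)\le\Phi(\bar x,y)\le\Phi(\bar x,y')\qquad\text{for all }x\text{ and all }y'\ge0.$$

If there is a multiplier, $f$ and $g$ are called *Lagrange reducible* at $\bar x$.

The second inequality says that $y\cdot g(\bar x)=0$. Applying (1) to the first, we see that $y\ge0$ is a multiplier if and only if

$$y_j=0\ \text{ for }j\notin E,\qquad df(\bar x;\cdot)+\sum_{j=1}^m y_j\,dg_j(\bar x;\cdot)\le0.\tag{2}$$

In that case $\bar x$ is an optimum, since $f(x)\le\Phi(x,y)\le\Phi(\bar x,y)=f(\bar x)$ for every feasible $x$.

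## IV. The Necessary and Sufficient Condition

**1.** We recall the recursion of [7, (38)–(45)].¹ Begin with

$$X^1=R^n,\qquad E^1=E,\qquad p_j^1=dg_j(\bar x;\cdot)\quad(j=0,\dots,m).$$

At stage $i$, form the closed convex cones

$$L^i=\{\xi\in X^i\mid p_j^i(\xi)\ge0\text{ for all }j\in E^i\},\qquad N^i=\{\xi\in L^i\mid p_0^i(\xi)\ge0\}.$$

If $N^i=\{0\}$, put $k=i$ and stop. Otherwise choose a relative interior point $\bar\xi^i$ of $N^i$ and put

$$X^{i+1}=X^i\cap(N^i)^\perp,\qquad E^{i+1}=\{j\in E^i\mid p_j^i=0\text{ on }N^i\},\qquad p_j^{i+1}=dp_j^i(\bar\xi^i;\cdot).$$

Every $p_j^i$ is superlinear by (A). The dimension of $X^i$ falls at each step, so the recursion stops with $k\le n+1$.

**REGULARITY CONDITION** [7, (46)]**:** For each $i=1,\dots,k$,

$$p_0^i\le0\ \text{ on }L^i.\tag{$R_i$}$$

**2.** Parts (a) and (b) below are Theorem 2 of [7]. Part (c), reminiscent of the strict complementarity theorem of Goldman and Tucker [4], comes out of the same proof.

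**THEOREM 1:** Let $f,g_1,\dots,g_m$ be finite and concave on $R^n$, and let $g(\bar x)\ge0$.

(a) If $f$ and $g$ are Lagrange reducible at $\bar x$, the regularity condition holds for *every* choice of the points $\bar\xi^i$.

(b) If the regularity condition holds for *some* choice of the points $\bar\xi^i$, then $\bar x$ is an optimum and $f$ and $g$ are Lagrange reducible at $\bar x$.

(c) When the condition holds, every multiplier is zero outside $E^k$, and some multiplier is positive at every index in $E^k$.

*Proof:* (a) Let $y$ be a multiplier, and put $h^i=p_0^i+\sum_{j=1}^m y_jp_j^i$. We show by induction that

$$y_j=0\ \text{ for }j\notin E^i,\qquad h^i\le0\ \text{ on }R^n.\tag{3}$$

This gives $(R_i)$, because then $p_0^i\le h^i\le 0$ on $L^i$.

For $i=1$, (3) is (2). Suppose (3) holds for some $i<k$. On $N^i$ every term of $h^i$ is nonnegative, so every term is zero there. Hence $y_j=0$ for $j\notin E^{i+1}$, and $\bar\xi^i$ maximizes $h^i$. By (1), $h^{i+1}=dh^i(\bar\xi^i;\cdot)\le0$.

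(b) Put $J=\{0\}\cup E^k$ and $C_j=M(p_j^k)$. For $j\in J$ and $i<k$, the function $p_j^i$ is zero on $N^i$: by $(R_i)$ if $j=0$, and because $j\in E^{i+1}$ otherwise. Applying Lemma 1 at each stage gives

$$C_j=M(p_j^1)\cap X^k\qquad(j\in J).\tag{4}$$

Each $C_j$ is convex and, by (B), nonempty. So

$$P=\Big\{\sum_{j\in J}\lambda_jc_j\ \Big|\ \lambda_j\ge0,\ c_j\in C_j\Big\}$$

is a convex cone in $X^k$ containing every $C_j$. If $P\ne X^k$, then (C) gives a nonzero $\xi\in X^k$ with $c\cdot\xi\ge0$ on every $C_j$. By (B), $p_j^k(\xi)\ge0$ for all $j\in J$, contrary to $N^k=\{0\}$. Thus $P=X^k$.

Now pick any $a_j\in C_j$ for $j\in J$. Since $-\sum a_j\in X^k=P$, we can write $-\sum a_j=\sum\lambda_jc_j$ with $\lambda_j\ge0$ and $c_j\in C_j$. By (4), both $a_j$ and $c_j$ majorize $p_j^1$. Therefore

$$\sum_{j\in J}(1+\lambda_j)\,p_j^1(\xi)\ \le\ \sum_{j\in J}(a_j+\lambda_jc_j)\cdot\xi\ =\ 0\qquad\text{for all }\xi\in R^n.$$

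Put $y_j=(1+\lambda_j)/(1+\lambda_0)$ for $j\in E^k$, and $y_j=0$ otherwise. Then (2) holds, so $y$ is a multiplier and $\bar x$ is an optimum.

(c) The first assertion is contained in (3) with $i=k$. The multiplier just constructed gives the second. (QED)

**3.** For an illustration, take $n=2$, $m=1$, $\bar x=0$, and $g_1(x)=x_2-(x_1^2+x_2^2)^{1/2}$. The set $M(p_1^1)$ is the unit disc centered at $(0,1)$.

If $f(x)=x_1$, then $L^1=N^1$ is the nonnegative $x_2$-axis and $(R_1)$ holds. The subspace $X^2$ is the $x_1$-axis, which meets the disc only at the origin. By Lemma 1, $p_1^2=0$. So $L^2=X^2$ and $(R_2)$ fails: $\bar x$ is an optimum without a multiplier.

If instead $f(x)=x_1-|x_1|$, the cones $N^1$ and $L^2$ are unchanged, but now $(R_2)$ holds. The recursion stops at $k=3$ with $X^3=\{0\}$ and $E^3=\{1\}$, and $y_1=1$ is a multiplier.

## V. Oniki's Constraint Qualification

**1.** The recursion can be run without an objective, by taking for $N^i$ any closed convex cone contained in $L^i$. By Lemma 1 and (B), the functions $p_j^i$ $(j\in E^i)$, and hence the cones $L^i$, depend only on the cones chosen and not on the points $\bar\xi^r$. Let $K^i$ be the closure of the set of $\xi\in X^i$ for which there exist $\mu_1,\dots,\mu_i>0$ with

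$$g_j\Big(\bar x+\sum_{r=1}^{i-1}\mu_1\cdots\mu_r\,\bar\xi^r+\mu_1\cdots\mu_i\,\xi\Big)\ge0\qquad\text{for all }j\in E^i.\tag{5}$$

**CONSTRAINT QUALIFICATION** [7, (69)]**:** For every choice of the cones $N^i$, the points $\bar\xi^i$ can be chosen so that $L^i\subset K^i$ for $i=1,\dots,k$.

**2.** The following is Theorem 3 of [7]. Its proof here needs no higher order expansion with remainders.

**THEOREM 2:** Let $g_1,\dots,g_m$ be finite and concave on $R^n$ and satisfy the constraint qualification at the feasible point $\bar x$. Then $f$ and $g$ are Lagrange reducible at $\bar x$ for every finite concave $f$ for which $\bar x$ is an optimum.

*Proof:* Run the recursion of Section IV for $f$ and $g$. By Theorem 1(b), it is enough to prove $(R_i)$ assuming $(R_r)$ for $1\le r<i$. Under that assumption, Lemma 1 and (B) show that $p_0^1,\dots,p_0^i$ are also unaffected by the choice of $\bar\xi^1,\dots,\bar\xi^{i-1}$ in the relative interiors of their cones. We may therefore use the points which the constraint qualification supplies for these cones. Since $L^i\subset K^i$ and $p_0^i$ is continuous, it remains to show that $p_0^i(\xi)\le0$ for each $\xi\in X^i$ satisfying (5).

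Regard the original problem as stage zero: $p_j^0=g_j$, $\bar\xi^0=\bar x$, $X^0=R^n$, $E^0=\{1,\dots,m\}$, and $L^0$ is the feasible set. For $0\le r<i$,

$$p_j^r(\bar\xi^r)=0\ \ (j\in E^{r+1}),\qquad p_j^r(\bar\xi^r)>0\ \ (j\in E^r\setminus E^{r+1}),\qquad \bar\xi^r\text{ maximizes }p_0^r\text{ on }L^r.\tag{6}$$

For $r=0$ this is the definition of $E$ and the optimality of $\bar x$. For $r\ge1$ it follows from the definition of $E^{r+1}$, (D), and $(R_r)$.

Put $w^i=\xi$ and $w^r=\bar\xi^r+\mu_{r+1}w^{r+1}$ for $r=i-1,\dots,0$. Fix $j\in E^i$. Then (5) reads $p_j^0(w^0)\ge0$, while (A) and (6) give

$$p_j^r(w^r)\le\mu_{r+1}\,p_j^{r+1}(w^{r+1})\qquad(0\le r<i).$$

Hence $p_j^{i-1}(w^{i-1})\ge0$. By concavity, $p_j^{i-1}(\bar\xi^{i-1}+t\xi)\ge0$ for $0\le t\le\mu_i$.

For $j\in E^{i-1}\setminus E^i$, the same inequality holds for small $t>0$, by (6) and continuity. So the point $\bar\xi^{i-1}+t\xi$ of $X^{i-1}$ lies in $L^{i-1}$ for small $t>0$. The last part of (6) now gives $p_0^i(\xi)=dp_0^{i-1}(\bar\xi^{i-1};\xi)\le0$. (QED)

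## FOOTNOTE

¹ Our $p_j^i(\xi)$ is $d^ig_j(\bar x,\bar\xi^{(i-1)};\xi)$ in the notation of [7], and $p_0^i$ is $d^if$. The derivative of $f$ in definition (40) there is read as the one of order $i$, in agreement with (46) and Lemma 7 of that paper.
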